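# Worst-Case Transients of Matrix-Game Dynamics Under Imitation in Heterogeneous Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite well-mixed population of individuals who copy the highest earner eventually reaches an equilibrium or a fluctuation set. Fu and Ramazi showed that if every individual plays a coordination or prisoner's dilemma game, the outcome is an equilibrium. We determine how far these guarantees can be made quantitative. Consider $n$ agents with two strategies and at most $m$ different payoff matrices, activated uniformly at random, where $2\le m=o(n)$. We prove that the worst-case expected time to equilibrate is $(n/m)^{(1+o(1))m}$ for prisoner's dilemma games and $2^{(1+o(1))n}$ for coordination games. If also $m\to\infty$, the worst-case expected time to reach an equilibrium or a fluctuation set is $m^{(2+o(1))n}$ for anticoordination games without payoff ties, and no tie-free mixture of games has a larger exponent. Each lower bound comes from an explicit population. In particular, two types of coordinating agents can fluctuate for exponentially long. With many types of anticoordinating agents, the expected transient can be $n^{(2-o(1))n}$, although there are only $2^n$ states.

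## I. Introduction

Copying the most successful member of a group requires no knowledge of one's own payoffs, which makes it a standard model of boundedly rational choice [1], [2]. A central question about such a group is whether its members ever stop changing their decisions. For an observer, or for a planner deciding whether to intervene, it matters just as much when they stop. A fluctuation that ends only after an astronomical time is in practice a perpetual one.

Fu and Ramazi [1] studied well-mixed populations of imitators with individual $2\times2$ payoff matrices. They proved that the dynamics almost surely reach an equilibrium or a fluctuation set, and that fluctuation sets do not exist when all agents play coordination or prisoner's dilemma games. They also noticed in a simulation that some temporary fluctuations are left only with small probability. Related work establishes equilibration on networks under stronger coordination conditions [3], [4], studies mixtures with best-responders [5], and derives the mean dynamics of large populations [6]. To our knowledge, the time that the dynamics of [1] need to settle has not been determined.

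Time estimates are available for other imitation processes in which all agents share one game. In the Moran process, fixation is fast for dominance and coordination games and exponentially slow for coexistence games [7]. Stochastic pairwise imitation in potential games can stay near a local maximum of the potential for exponentially long [8]. These delays are caused by a stable mixed equilibrium of the game. Coordination and prisoner's dilemma games have none, so one might expect the equilibration theorem of [1] to hold with a polynomial time bound.

We show that it does not, and we find the bounds that do hold. For $n$ uniformly activated agents of at most $m$ types, with $2\le m=o(n)$, our contribution is threefold.

*i)* For coordination games, the worst-case expected transient is $2^{(1+o(1))n}$, and two types attain it. The upper bound rests on a hitting-time estimate that holds for arbitrary utilities.

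*ii)* For prisoner's dilemma games, it is $(n/m)^{(1+o(1))m}$. For fixed $m$, it is of order $n^m$ up to a logarithmic factor.

*iii)* For tie-free anticoordination games with $m\to\infty$, it is $m^{(2+o(1))n}$. The upper bound holds for all tie-free payoff matrices.

We take from [1] the representation of utilities by lines, the notion of a wall, and the idea of rearranging a state by activating cooperators and defectors alternately. All proofs are in the Appendix.

## II. Imitation updates and their transient

Each agent $i\in N=\{1,\dots,n\}$ either cooperates ($C$) or defects ($D$) and has a payoff matrix $\begin{pmatrix}R_i&S_i\\T_i&P_i\end{pmatrix}$. When $k$ agents defect, her utilities from the two strategies are

$$u_i^C(k)=R_i(n-k)+S_ik,\qquad u_i^D(k)=T_i(n-k)+P_ik .$$

These are her *cooperative* and *defective lines*. Any two affine functions of $k$ arise in this way. Agents with the same matrix form a *type*, and there are at most $m\le n$ types. As in [1], agent $i$ plays

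- a *coordination* game if $R_i>T_i$ and $P_i>S_i$;
- a *prisoner's dilemma* if $T_i>R_i$ and $P_i>S_i$;
- an *anticoordination* game if $T_i>R_i$ and $S_i>P_i$.

These conditions compare her two lines at $k=0$ and at $k=n$.

At each time step, one agent is drawn uniformly and independently of the past. She switches if and only if no highest earner plays her strategy. We take the set $X$ of defectors as the state and call $|X|$ its *level*. A state is an *equilibrium* if it is $\emptyset$ or $N$, or if both strategies are played by highest earners. Any other state is a *$D$-state* if the highest earners defect, and a *$C$-state* if they cooperate.

A step that changes the state is a *move*. From a $D$-state at level $k$, the next move is the *addition* of a uniformly random cooperator to $X$, and it takes $n/(n-k)$ steps on average. From a $C$-state, it is the *removal* of a uniformly random member of $X$, and it takes $n/k$ steps on average. We write $X+i$ and $X-i$ for the resulting states.

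The recurrent classes of this Markov chain are the equilibria and the *fluctuation sets*, that is, the non-singleton minimal positively invariant sets. The *transient* $\tau$ is the number of steps until the state is recurrent. The state in [1] records only the number of cooperators of each type. Since permuting agents within types is a symmetry of the chain, both descriptions give the same $\tau$.

A population is *tie-free* if $u_i^C(k)\ne u_j^D(k)$ for all agents $i,j$ and all $k\in\{1,\dots,n-1\}$. This holds for almost all payoff matrices, and then $\emptyset$ and $N$ are the only equilibria.

Let $\tau_{\rm co}(n,m)$ be the largest value of $\mathbb E\tau$ over all initial states and all populations of $n$ coordinating agents of at most $m$ types. Define $\tau_{\rm pd}(n,m)$ in the same way for prisoner's dilemma populations, and $\tau_{\rm ac}(n,m)$ for tie-free anticoordination populations. Throughout, $n$ exceeds a suitable absolute constant, and $K$ denotes an absolute constant that may change between occurrences.

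## III. Example

Consider $50$ agents of type 1 and $51$ agents of type 2, with the coordination matrices

$$\pi_1=\begin{pmatrix}-1&1\\-7&3\end{pmatrix},\qquad \pi_2=\begin{pmatrix}3&-7\\1&-1\end{pmatrix}.$$

Their utilities at the two middle levels are as follows.

| Level | $u_1^C$ | $u_1^D$ | $u_2^C$ | $u_2^D$ |
|---|---|---|---|---|
| $50$ | $-1$ | $-207$ | $-197$ | $\mathbf{1}$ |
| $51$ | $\mathbf{1}$ | $-197$ | $-207$ | $-1$ |

At level $50$, a single type-2 defector is enough to push the level up. At level $51$, a single type-1 cooperator is enough to push it down. By [1], the resulting fluctuation ends almost surely. Section VII shows how long this takes.

## IV. Lines, leaders, and walls

For $1\le k\le n-1$, define

$$V_k=\Big\{i: u_i^C(k)>\max_j u_j^D(k)\Big\}.$$

Let the *leader* $d_k$ be the agent with the smallest label among those maximizing $u_j^D(k)$.

**Lemma 1.** Let $1\le k\le n-1$.

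1. A state at level $k$ that does not contain $V_k$ is a $C$-state.
2. A state at level $k$ that contains $V_k$ and an agent of the type of $d_k$ is not a $C$-state.
3. For each agent $i$, the sets $\{k:i\in V_k\}$ and $\{k:d_k=i\}$ are intervals of integers. Each $V_k$ is a union of types, and each type contains at most one leader.

Exchanging the names of the strategies replaces $X$ by $N\setminus X$ and gives every statement a *mirror image*. The mirror image of $V_k$ is $V_k'=\{i:u_i^D(k)>\max_j u_j^C(k)\}$.

For $1\le k\le n-2$, *edge $k$* joins levels $k$ and $k+1$. In a tie-free population, edge $k$ is an *upper wall* if no $D$-state at level $k$ is contained in a $D$-state at level $k+1$. It is a *lower wall* if no $C$-state at level $k+1$ contains a $C$-state at level $k$.

## V. Escaping from a fluctuation

The utilities decide only the direction of each move, and chance decides who makes it. Our first estimate holds for every assignment of directions to states.

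**Lemma 2.** Fix $A\subseteq N$. From any state, the expected number of moves until the trajectory reaches an equilibrium, a $D$-state containing $A$, or a $C$-state contained in $A$ is at most $n(n+2)\binom n{|A|}$.

The other estimates use the linearity of the utilities. A *plan* prescribes, for each move, a set of allowed agents that may depend on the past. It is *followed* if every move is made by an allowed agent.

**Lemma 3.** Let $X$ be a $D$-state at level $k_0$, and let $A\subseteq X$ contain $V_k$ for all $k>k_0$. There is a plan with at most $m$ removals that leads from $X$ to an equilibrium and is followed with probability at least $(m/(Kn))^{2m}$. If $A=\emptyset$, this probability can be replaced by $(n/m^2)(m/(Kn))^m$.

If the sets $V_k$ ahead do not all fit into the current state, defectors have to be exchanged along the way.

**Lemma 4.** In a tie-free population, let $X$ and $Y$ be $D$-states at level $k\le n-2$, and let $s=|Y\setminus X|$. There is a plan with at most $2s+4$ moves that leads from $X$ either to $Y$ or to a $D$-state at level $k+1$. It is followed with probability at least $n^{-4}(s!/n^s)^2$.

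**Lemma 5.** In a tie-free population, let $X$ be a $D$-state at level $k_0\le l\le n-1$. Suppose that none of the edges $k_0,\dots,l-1$ is an upper wall. There is a plan with at most $11n$ moves that leads from $X$ to a $D$-state at level $l$. It is followed with probability at least $n^{-11m}(em)^{-2n}$.

## VI. Transient analysis for the three $2\times2$ games

***Coordination.*** In [1], a counting argument shows that there are too few coordinating agents to form walls on both sides of a fluctuation. The following variant also locates the exit.

**Lemma 6.** Suppose that every agent plays a coordination or prisoner's dilemma game. Then there is a set $A$ such that $V_k\subseteq A$ for all $k>|A|$, and $V_k'\cap A=\emptyset$ for all $k<|A|$.

We apply Lemma 2 to this set and finish with Lemma 3.

**Theorem 1.** For $2\le m\le n$,

$$\frac{2^n}{Kn^{3/2}}\le\tau_{\rm co}(n,m)\le n^3\,2^n\Big(\frac{Kn}{m}\Big)^{2m}.$$

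The upper bound also holds for the expected time to reach an equilibrium in any mixture of coordination and prisoner's dilemma agents.

***Prisoner's dilemma.*** Here every $V_k$ is empty, so a delay can arise only from leaders who cooperate. Successive leaders can nevertheless be arranged so that their delays multiply.

**Theorem 2.** For $2\le m\le n$,

$$\tau_{\rm pd}(n,m)\le\Big(\frac{Kn}{m}\Big)^m\ln n .$$

If also $m\le n/16$, then

$$\tau_{\rm pd}(n,m)\ge\Big(\frac{n}{16m}\Big)^m .$$

***Anticoordination.*** Fluctuation sets may now exist. We show that one application of Lemma 5, in the right direction, always leads to a recurrent state.

**Theorem 3.** In every tie-free population of $n$ agents of at most $m$ types, whatever games they play, and from every initial state,

$$\mathbb E\tau\le 13\,n^{11m+3}(em)^{2n}.$$

To match this bound, we let $V_k$ be a narrow window that slides over the types as $k$ grows. Almost every agent must then join the defectors at the right time and leave at the right time. Each of these requirements costs a factor $m^{1-o(1)}$, and one wrong departure undoes all progress.

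**Theorem 4.** For every $\varepsilon>0$ there is $m_0$ such that

$$\tau_{\rm ac}(n,m)\ge m^{(2-\varepsilon)n}\qquad\text{for all } m_0\le m\le n .$$

Moreover, $\tau_{\rm ac}(n,2)\ge 2^n/(K\sqrt n)$.

***Comparison.*** The four theorems combine as follows.

**Corollary 1.** Uniformly over $2\le m\le n$,

$$\ln\tau_{\rm pd}=\Theta\Big(m\ln\frac{en}{m}\Big),\qquad \ln\tau_{\rm co}=\Theta(n),\qquad \ln\tau_{\rm ac}=\Theta(n\ln m).$$

If $n\to\infty$ with $2\le m=o(n)$, then

$$\tau_{\rm pd}=(n/m)^{(1+o(1))m},\qquad \tau_{\rm co}=2^{(1+o(1))n}.$$

If in addition $m\to\infty$, then $\tau_{\rm ac}=m^{(2+o(1))n}$.

Adding one large constant to every $R_i$ and $T_i$ does not change the dynamics. The lower bounds therefore also hold under the classical orderings $T>R>P>S$ (prisoner's dilemma), $R>T>P>S$ (stag hunt), and $T>R>S>P$ (snowdrift).

## VII. Revisiting the example

The population of Section III is the case $n=101$ of the construction for Theorem 1, with utilities doubled. The same two matrices serve for all large odd $n$.

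Let $A$ be the set of type-1 agents. The trajectory can leave levels $50$ and $51$ only through $A$ or a state $A+i$. At $A$, every agent plays the strategy that earns her less. Start from $50$ uniformly chosen defectors. The proof of Theorem 1 gives

$$\Pr(\tau\le t)\le \frac{51(t+1)}{\binom{101}{50}}<2.6\times10^{-28}\,(t+1).$$

Hence $\mathbb E\tau>10^{27}$, and the probability of equilibrating within $10^{24}$ activations is below $0.001$.

## VIII. Concluding remarks

The equilibration theorem of [1] cannot be strengthened to a subexponential time bound, even for two types. An observed fluctuation, however long in practical terms, therefore need not be caused by anticoordinating agents. The three games do differ in how the worst case depends on heterogeneity. The number of types sets the degree of a polynomial for the prisoner's dilemma, has no effect on the exponential rate for coordination while $m=o(n)$, and enters the base of the exponential for anticoordination.

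These are worst-case results: the payoffs and type proportions in Theorems 2 and 4 depend on $n$. Three questions remain open: *(i)* the leading constants in Corollary 1 when $m$ is proportional to $n$; *(ii)* the exponential rate of $\tau_{\rm ac}$ for fixed $m$; and *(iii)* whether Theorem 3 survives ties, which can place equilibria between two walls.

## Appendix

We use three elementary facts.

**(F1)** A set of $s$ allowed agents supplies the next move with probability at least $s/n$. If the conditional probabilities of making an allowed move have product at least $p$ along every allowed sequence, then the plan is followed with probability at least $p$. This follows by backward induction.

**(F2)** Suppose that from every state there is an *attempt*, ending at a stopping time, that lasts at most $L$ steps on average and reaches a target set with probability at least $p$. By repeating attempts, the expected hitting time of the target is at most $L/p$. Each move takes at most $n$ steps on average.

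**(F3)** The *free walk* on an edge alternately adds and removes uniformly random agents, as in the classical Bernoulli–Laplace urn. If it starts from the uniform distribution on one level, it is always uniform on its current level. Suppose that a set $\mathcal E$ contains at most a fraction $p$ of each of the two levels. By the union bound, the walk hits $\mathcal E$ within $t$ moves with probability at most $(t+1)p$. Summing over $t$, the expected hitting time is at least $1/(2p)-1$.

### Proof of Lemma 1

A cooperator in $V_k$ earns more than every defector, which gives 1). In 2), some defector earns $\max_j u_j^D(k)$, and no cooperator earns more. In 3), both sets are defined by systems of affine inequalities in $k$, so they are intervals. The remaining claims hold because agents of one type have identical lines. ∎

### Proof of Lemma 2

Let $a=|A|$. For a state $X$ at level $k$, put

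$$\alpha=|X\cap A|,\quad \beta=|X\setminus A|,\quad \gamma=|A\setminus X|,\quad \delta=n-|X\cup A|.$$

On the triangle $\Delta=\{(y,z):0<z<y<1\}$, define

$$\omega_X=y^\alpha(1-y)^\gamma z^\beta(1-z)^\delta,\qquad F(X)=\binom nk\int_\Delta\omega_X .$$

We have $\omega_X\ge z^k(1-y)^{n-k}$ on $\Delta$, and the latter function integrates to $k!(n-k)!/(n+2)!$. Integrating $\omega_X$ over the whole unit square gives

$$F(X)\le\frac{\binom na}{(a+1)(n-a+1)}\cdot\frac{\alpha!\,\beta!}{k!}\cdot\frac{\gamma!\,\delta!}{(n-k)!}.$$

Therefore

$$\frac1{(n+1)(n+2)}\le F(X)\le\frac1{n+1}\binom na. \tag{1}$$

Direct differentiation yields

$$\operatorname{div}\big(y\,\omega_X,\ z\,\omega_X\big)=(k+2)\,\omega_X-\sum_{i\notin X}\omega_{X+i},$$

$$\operatorname{div}\big((1-y)\,\omega_X,\ (1-z)\,\omega_X\big)=\sum_{i\in X}\omega_{X-i}-(n-k+2)\,\omega_X .$$

Let $X'$ be the state after the next move. Suppose that $X$ is a $D$-state not containing $A$, so that $\gamma\ge1$. The first vector field is tangent to the sides $z=y$ and $z=0$ of $\Delta$, and vanishes on the side $y=1$. Its divergence therefore integrates to zero, and

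$$\mathbb E F(X')=\frac{k+2}{n-k}\binom n{k+1}\int_\Delta\omega_X=\frac{k+2}{k+1}F(X).$$

Suppose instead that $X$ is a $C$-state not contained in $A$, so that $\beta\ge1$. The second field is tangent to the sides $z=y$ and $y=1$, and vanishes on $z=0$. Thus

$$\mathbb E F(X')=\frac{n-k+2}{k}\binom n{k-1}\int_\Delta\omega_X=\frac{n-k+2}{n-k+1}F(X).$$

Until a target state is reached, each move increases $F$ in expectation by at least $F/n\ge 1/(n(n+1)(n+2))$. Optional stopping and the upper bound in (1) complete the proof. ∎

### Proof of Lemma 3

The plan stops as soon as an equilibrium is reached. If $k_0=n-1$, any move reaches $N$. Otherwise, let $e_1,\dots,e_q$, with $q\le m$, be the distinct leaders at levels above $k_0$, in order. Call a state at a level $k\in(k_0,n)$ *ready* if it contains $A$ and $d_k$. By Lemma 1, a ready state is not a $C$-state.

We add the leaders in batches. The first batch is $\{e_1\}$: the first move must add $e_1$ if she is absent, and is unrestricted otherwise. We maintain the following invariant. Once the completed batches consist of $e_1,\dots,e_s$, the state is ready, at a level $k$ with $d_k=e_s$. Note that then $k-|A|\ge k-k_0\ge s$.

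If $s=q$, the trajectory climbs to an equilibrium without further restrictions. Otherwise, let the next batch $B$ consist of the next $b=\min\{\lceil s/2\rceil,q-s\}$ leaders. While the state does not contain $B$, allow only additions from $B$ and removals from outside $A\cup B\cup\{e_s\}$.

States at level $k$ remain ready during this process, so the level never drops below $k$. Thus there are at most $b$ additions and at most $b$ removals. A $C$-state occurs only at a level $k'\ge k+1$, where $k'-|A|\ge s+1\ge2b$. Since a member of $B$ is absent, the number of allowed removals is at least

$$k'-|A|-b\ge (k'-|A|)/2\ge b .$$

In (F1), the additions contribute a factor at least $b!/n^b$, because $t!/n^t$ is nonincreasing for $0\le t\le n$. The removals contribute at least $(b/n)^b\ge b!/n^b$, and at least $2^{-b}$ if $A=\emptyset$.

The batch is complete at a level at most $k+b$. The first level led by $e_{s+b}$ is at least $k+b$, and all levels from $k$ to that one are led by members of $B\cup\{e_s\}$. The trajectory therefore climbs there without restrictions, restoring the invariant. In total there are at most $q\le m$ removals.

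Let $b_1,b_2,\dots$ be the batch sizes, and let $q'$ be their sum without the last one. If $e_i$ lies in a batch of size $b$ other than the last, then $i\le3b$. Using $b!\ge(b/e)^b$, we obtain

$$\prod_j b_j!\ge (3e)^{-q'}\,q'!\,(q-q')!\ge(6e)^{-q}q!.$$

Hence

$$\Pi:=\prod_j\frac{b_j!}{n^{b_j}}\ge(6e)^{-m}\frac{q!}{n^q}\ge(6e)^{-m}\frac{m!}{n^m}\ge\Big(\frac{m}{6e^2n}\Big)^m. \tag{2}$$

The plan is followed with probability at least $\Pi^2$, and at least $2^{-m}\Pi$ if $A=\emptyset$.

It remains to gain the factor $n/m^2$ when $A=\emptyset$. Fix a type with at least $n/m$ agents. If no $e_i$ has this type, then $q\le m-1$, and (2) improves by a factor $n/m$. Otherwise, by part 2) of Lemma 1, any agent of this type can play the role of that leader $e_i$. When her batch starts, give the role to a current defector of the type, if there is one. If there is none, require the first addition to be of this type, which has probability at least $1/m$, and give the role to the agent added. The additions of this batch now contribute at least

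$$\frac1m\cdot\frac{(b-1)!}{n^{b-1}}\ge\frac n{m^2}\cdot\frac{b!}{n^b}.\qquad ∎$$

### Proof of Lemma 4

A *swap* from a $D$-state is an addition followed by a removal. If the addition produces a $D$-state, the plan stops successfully. Otherwise it produces a $C$-state, and the removal can take place.

Assume $X\ne Y$. Both states contain $V_k$. Let $X^\circ=X$ if $d_k\in X$. Otherwise, obtain $X^\circ$ from $X$ by replacing a member of $X\setminus Y$ with $d_k$. Define $Y^\circ$ symmetrically. Then

$$V_k\cup\{d_k\}\subseteq X^\circ\cap Y^\circ,\qquad Y^\circ\setminus X^\circ\subseteq Y\setminus X .$$

Go from $X$ to $X^\circ$ by at most one swap. Next, go to $Y^\circ$ by $s'\le s$ swaps, each adding any absent member of $Y^\circ$ and removing any non-member. The states reached at level $k$ contain $V_k\cup\{d_k\}$, so they are $D$-states. Finally, go to $Y$ by at most one swap. By (F1), the probability is at least $n^{-4}(s'!/n^{s'})^2\ge n^{-4}(s!/n^s)^2$. ∎

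### Proof of Lemma 5

We advance one level at a time. Let $X\supseteq V_k$ be the current $D$-state, at a level $k<l$.

*Case 1: $V_{k+1}\subseteq X$.* Add $d_{k+1}$ if she is absent, and allow any addition otherwise. The result is a $D$-state containing $d_{k+1}$.

*Case 2: $V_{k+1}\not\subseteq X$.* Let $r=|V_{k+1}\setminus V_k|\ge1$ and $Z=V_k\cup V_{k+1}\cup\{d_k,d_{k+1}\}$. We claim that there are $D$-states $Y$ and $Y+i$, at levels $k$ and $k+1$, with $|Y\setminus X|\le r+2$.

If $|Z|\le k$, take any $Y$ of size $k$ with $Z\subseteq Y\subseteq Z\cup X$, and any $i\notin Y$. If $|Z|>k$, take any pair of $D$-states $Y$ and $Y+i$ at these levels. One exists because edge $k$ is not an upper wall. Since $V_k\subseteq X\cap Y$, we have $|Y\setminus X|\le k-|V_k|\le r+1$. This proves the claim.

Apply Lemma 4, and add $i$ if it ends at $Y$. This takes at most $2r+9$ moves and has probability at least

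$$n^{-9}(r!/n^r)^2\ge n^{-9}e^{-2\varphi(r)},\qquad\text{where }\varphi(r)=r\ln(en/r),\ \varphi(0)=0 .$$

By Lemma 1, the sets $V_{k+1}\setminus V_k$ are disjoint unions of types. So Case 2 occurs at most $m$ times, and its values of $r$ sum to at most $n$. As $\varphi$ is concave and increasing on $[0,n]$, the corresponding values $\varphi(r)$ sum to at most $m\varphi(n/m)=n\ln(em)$.

Case 1 restricts the move only at the first level, directly after Case 2, or when $d_{k+1}\ne d_k$. This happens at most $2m$ times, each contributing a factor at least $1/n$. Multiplying the factors gives the stated probability. The number of moves is at most $n+2n+8m\le11n$. ∎

### Proof of Lemma 6

Let $Q_k=\{i:u_i^C(k)>u_i^D(k)\}$. For a coordinating agent, $u_i^C-u_i^D$ is decreasing in $k$, and for a prisoner's dilemma agent it is negative. Hence $Q_0\supseteq Q_1\supseteq\dots\supseteq Q_n=\emptyset$.

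Let $a$ be the largest integer with $|Q_a|\ge a$. Then $a<n$ and $|Q_{a+1}|\le a$, so there is a set $A$ of size $a$ with $Q_{a+1}\subseteq A\subseteq Q_a$. For $k>a$ we have $V_k\subseteq Q_k\subseteq A$. For $k<a$, the set $V_k'$ is disjoint from $Q_k\supseteq A$. ∎

### Proof of Theorem 1

*(Upper bound)* Take $A$ from Lemma 6. An attempt first waits for one of the target states of Lemma 2. At a $D$-state containing $A$, Lemma 3 applies. At a $C$-state contained in $A$, its mirror image applies with the set $N\setminus A$. The attempt ends when the plan is completed or violated, which takes at most $n+2m\le 3n$ further moves. By (F2), the expected time to reach an equilibrium is at most

$$\big(n^2(n+2)2^n+3n^2\big)(Kn/m)^{2m}.$$

This gives the upper bound, and it shows that only equilibria are recurrent.

*(Lower bound)* Let $a=\lfloor n/2\rfloor$. Let a set $A$ of $a$ agents have type 1, and let the others have type 2. With $z=k-a-\frac12$, give the two types the lines

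$$u_1^C=z,\qquad u_1^D=5z-n,\qquad u_2^C=-5z-n,\qquad u_2^D=-z .$$

The differences $u^C-u^D$ are $n-4z$ and $-n-4z$. Both are positive at $k=0$ and negative at $k=n$, so both types play coordination games.

At level $a$, the line $u_2^D$ is strictly highest, so every state other than $A$ is a $D$-state. At level $a+1$, the line $u_1^C$ is strictly highest, so every state not containing $A$ is a $C$-state. Start from a uniform state at level $a$. The moves are those of the free walk until it hits $\mathcal E=\{A\}\cup\{A+i:i\notin A\}$. Now apply (F3) with

$$p=\frac{n-a}{\binom n{a+1}}=\frac{a+1}{\binom na}\le Kn^{3/2}2^{-n}.$$

Some deterministic initial state is at least as slow as the random one. ∎

### Proof of Theorem 2

*(Upper bound)* Every $V_k$ is empty. An attempt waits until the state is not a $C$-state. Unless it is an equilibrium, the attempt then runs the plan of Lemma 3 with $A=\emptyset$ until the plan is completed or violated.

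After the initial descent there are at most $m+1$ removals, so each level is visited at most $2m+4$ times. A visit to level $k$ lasts at most $n/k+n/(n-k)$ steps on average. Thus an attempt lasts at most $Kmn\ln n$ steps on average. By (F2), the expected time to reach an equilibrium is at most $Km^3(Kn/m)^m\ln n$. Enlarging $K$ absorbs the factor $Km^3$. In particular, only equilibria are recurrent.

*(Lower bound)* Let $q=m-1$. For $s=1,\dots,q$, let agent $s$ be the only agent of type $s$. The other $n-q$ agents have type $0$. At level $k=m+t$, give type $s$ the utilities

$$u_s^D=2st-s^2=t^2-(t-s)^2,\qquad u_s^C=u_s^D-\tfrac12 .$$

These are prisoner's dilemma lines. For $t\in\{0,\dots,q\}$, both lines of type $t$ are above all other lines at level $m+t$. So for $1\le t\le q$, a state at level $m+t$ is a $D$-state if it contains agent $t$, and a $C$-state otherwise. Every state at level $m>q$ contains a type-0 agent and is a $D$-state.

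Start with $m$ defectors of type 0, and stop on reaching level $m+q+1=2m$. This happens before time $\tau$. Let $X_j$ be the state after $j$ moves.

*Step 1: a reflection argument.* Condition on the levels of $X_0,\dots,X_j$, and suppose that move $j$ is an addition arriving at level $m+s$, where $1\le s\le q$. We claim that

$$\Pr(s\in X_j\mid\text{levels})\le\frac{2m}{n-q}\le\frac{4m}n. \tag{3}$$

Let $j_0$ be the last index before $j$ at level $m+s$, or $0$ if there is none. Then $s\notin X_{j_0}$, since either that visit was followed by a removal or $j_0=0$.

Fix a type-0 agent $i$, and consider a path with the given levels such that $s\in X_j$ and $i\notin X_j$. The quantity $\mathbf 1[s\in X]-\mathbf 1[i\in X]$ is at most $0$ at $j_0$, equals $1$ at $j$, and changes by at most one per move. Let $j_1\in[j_0,j)$ be its last zero, and exchange $s$ and $i$ in all states after $j_1$.

Strictly between $j_1$ and $j$, the level lies in $[m,m+s-1]$, where the direction depends on neither $s$ nor $i$. The new path is therefore feasible. It has the same levels, and hence the same probability. It ends with $i\in X_j$ and $s\notin X_j$. The map is injective, because $j_1$ can be recovered from the new path. Thus $\Pr(s\in X_j\mid\text{levels})\le\Pr(i\in X_j\mid\text{levels})$. Summing over the $n-q$ choices of $i$ proves (3).

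*Step 2: a biased walk.* A *stay at $t$* is a maximal run of consecutive moves between levels $m+t$ and $m+t+1$. It is followed by a stay at $t-1$ or $t+1$. Let $1\le t\le q-1$, and condition on the levels up to the end of the first move of a stay at $t$.

The next stay can be at $t+1$ only if agent $t+1$ is a defector right after that first move, or is added later in the stay. The first event has probability at most $4m/n$ by (3) if the move is an addition, and probability $0$ if it is a removal. Each later addition picks agent $t+1$ with probability at most $2/n$. Each later removal picks agent $t$, and so ends the stay downward, with probability at least $1/(2m)$. Hence there are at most $2m$ later additions on average. Altogether, the next stay is at $t+1$ with conditional probability at most $\eta=8m/n\le\frac12$.

Let $\lambda=1/(2\eta)=n/(16m)\ge1$. Since

$$\eta\lambda+(1-\eta)/\lambda=\tfrac12+2\eta(1-\eta)\le1,$$

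the quantity $\lambda^t$ is a supermartingale along the sequence of stays, stopped at $t=0$ or $t=q$. From a stay at $1$, the conditional probability of reaching $q$ before $0$ is therefore at most $\lambda^{1-q}$. So the expected number of stays at $0$ is at least $\lambda^{q-1}=\lambda^{m-2}$.

*Step 3: the duration.* Every stay at $0$ visits a state at level $m$ that does not contain agent $1$. From there, on average $n-m-1$ additions miss agent $1$ before one picks her. Each miss is followed by a wait of $n/(m+1)$ steps on average. The stay therefore lasts at least $n^2/(4m)\ge\lambda^2$ steps on average, and $\mathbb E\tau\ge\lambda^m$. ∎

### Proof of Theorem 3

*Claim.* Let $j\le l$, where edge $j$ is a lower wall, edge $l$ is an upper wall, and no edge in $[j,l)$ is an upper wall. Then every $D$-state $Y$ at level $l$ is recurrent.

Let $\Omega$ consist of the $D$-states at levels $j,\dots,l$ and the $C$-states at levels $j+1,\dots,l+1$. Because of the two walls and the absence of ties, no move leaves $\Omega$. From any state in $\Omega$, the trajectory descends until it is at a $D$-state. From there it can reach a $D$-state at level $l$, by Lemma 5. It can then reach $Y$ by Lemma 4, whose other outcome is excluded by the wall. So $Y$ is reachable from every state that it can reach, which proves the claim.

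Now start anywhere. Within $n$ moves, the trajectory either reaches an equilibrium or moves between a $D$-state at some level $h$ and a $C$-state at level $h+1$. The next move undoes this one with probability at least $1/n$. At that cost, we may continue from whichever of the two states we prefer.

If no edge $k\ge h$ is an upper wall, Lemma 5 and one more move lead to $N$. If no edge $k\le h$ is a lower wall, the mirror image leads to $\emptyset$. Otherwise, let $l\ge h$ be the lowest upper wall at or above $h$, and let $j\le h$ be the highest lower wall at or below $h$.

- If no edge in $[j,l)$ is an upper wall, Lemma 5 leads to a $D$-state at level $l$. It is recurrent by the claim.
- Otherwise, there is an upper wall $l'\in[j,h)$, and no edge in $(j,l']$ is a lower wall. By the mirror image of the claim, every $C$-state at level $j+1$ is recurrent. The mirror image of Lemma 5 leads to one of them.

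In all cases, a recurrent state is reached within $13n$ moves with probability at least $n^{-11m-1}(em)^{-2n}$. Apply (F2). ∎

### Proof of Theorem 4

It suffices to prove $\tau_{\rm ac}(n,m)\ge m^{(2-o(1))n}$ when $m\to\infty$ and $n/m\to\infty$. The general statement then follows by using only $\lfloor m/\ln m\rfloor$ types.

*Step 1: the windows.* Put

$$b=\lfloor n/m\rfloor,\quad r=\lceil\ln m\rceil,\quad w=\lceil m/r\rceil,\quad M=m-r-1,\quad G=M-w,\quad k_0=(w+2)b .$$

Then $bG=(1-o(1))n$ and $k_0+G=o(n)$. The population consists of *blocks* $B_1,\dots,B_M$ of $b$ agents each, $r$ *special* agents, and one group containing all remaining agents. This gives at most $m$ types.

Call level $k_0+g$ *gate $g$*. Let $\ell(g)=g-\lfloor g/b\rfloor$, which is nondecreasing in the integer $g$. Define

$$W_g=B_{\ell(g)+1}\cup\dots\cup B_{w+g},\qquad 0\le g\le G .$$

Since $|W_g|=b(w+\lfloor g/b\rfloor)$, we have

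$$2b\le k_0+g-|W_g|\le3b-1. \tag{4}$$

*Step 2: the lines.* We write the lines as functions of $g=k-k_0$. Give the $j$th special agent the defective line $\sum_{s=0}^{j-1}(g-sw)$, and give all other agents the defective line $0$. The maximum of the defective lines is the convex function

$$E(g)=\sum_{s=0}^{r-1}\max\{0,g-sw\},$$

with corners at $0,w,\dots,(r-1)w$.

Block $B_q$ lies in $W_g$ exactly when $\alpha_q\le g\le\beta_q$, where

$$\alpha_q=\max\{0,q-w\},\qquad \beta_q=\max\{g\in\mathbb Z_{\ge0}:\ell(g)<q\}\ge q-1 .$$

The interval $[\alpha_q,\beta_q]$ contains a corner of $E$. Indeed, it contains either $0$ or the $w$ consecutive integers $q-w,\dots,q-1$, which lie in $[0,rw)$.

Give $B_q$ the cooperative line that meets $E$ at $\alpha_q-\frac12$ and $\beta_q+\frac12$. By convexity, this line is strictly above $E$ between the two points and strictly below $E$ outside them. It is increasing, negative at level $0$, and positive at level $n$. So $B_q$ plays an anticoordination game.

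Give every agent outside the blocks the cooperative line $u^D(k)+k-n+\frac12$. She also plays an anticoordination game, and she belongs to no $V_k$. Finally, add a suitable tiny constant to all cooperative lines. This makes the population tie-free and preserves all strict inequalities at integer levels.

Thus $V_{k_0+g}=W_g$ for $0\le g\le G$. The set $V_{k_0+g}$ is empty for $g<0$ and contained in $W_G$ for $g>G$.

At gate $-1$, all cooperative lines are negative. Since $k_0-1>r$, some non-special agent defects there and earns $0$. So every state at gate $-1$ is a $D$-state, and a trajectory starting there never goes lower.

For $k_0-1\le k\le n-2$, inequality (4) gives $|V_k\cup V_{k+1}|+2\le k$. Hence some state at level $k$ contains $V_k\cup V_{k+1}\cup\{d_k,d_{k+1}\}$, and by Lemma 1, edge $k$ is not an upper wall. By Lemma 5, $N$ is reachable from every state at gate $-1$ or above. For a trajectory starting at gate $-1$, the transient $\tau$ is therefore the hitting time of $N$.

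An *excursion* starts at gate $-1$. It ends on returning to that gate, or *successfully* on reaching a $D$-state at gate $G$. One excursion must succeed before $N$ is reached. It remains to show that, from any state at gate $-1$, the probability of success is at most $m^{-(2-o(1))n}$.

*Step 3: removals.* Consider a removal, and let $Y$ be the latest $D$-state before it, at gate $g$. Let $Y+i$ be the state following $Y$. Call the removal *safe* if $g\ge0$ and the removed agent lies outside

$$H_g=B_{\ell(g)+1}\cup\dots\cup B_{w+g-4}.$$

If $g\ge 0$, then $Y\supseteq W_g$, so by (4) the set $Y+i$ has at most $7b$ agents outside $H_g$. The state just before the removal is a subset of $Y+i$ with at least $k_0\ge wb$ agents. Given the past, a removal is therefore safe with probability at most $7/w$.

In a successful excursion, every removal is safe. To see this, let $Y'\subseteq Y+i$ be the next $D$-state, at gate $g'$. Success implies $0\le g'\le g$. Both $W_g$ and $W_{g'}$ are contained in $Y+i$, so (4) gives $|W_{g'}\setminus W_g|\le3b$. If $g-g'\ge5$, then $\ell(g)-\ell(g')\ge4$ because $b\ge5$. The first four blocks of $W_{g'}$ would then lie outside $W_g$, a contradiction. Hence $g'\ge g-4$, and $H_g\subseteq W_{g'}\subseteq Y'$. So no member of $H_g$ was removed.

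*Step 4: additions.* Let the *record* $g^*$ be the highest gate at which the excursion has so far visited a $D$-state. Call an addition *timely* if it adds a member of a block $B_{w+g}$ with $g^*<g\le g^*+r$. The level stays below $n/2$ during an excursion. Given the past, an addition is therefore timely with probability at most $2rb/n\le2r/m$.

In a successful excursion, let $Y_g$ be the first $D$-state at gate $g$. The states $Y_0,\dots,Y_G$ are visited in this order. Take an agent in $B_{w+g}$, where $r\le g\le G$. She belongs to $Y_g$.

If she is absent from $Y_s$ for some $s\in[g-r,g-1]$, she is added while the record lies in $[s,g-1]$, and that addition is timely. Otherwise, she lies in $Y_s\setminus W_s$ for $r$ values of $s\in[0,G-1]$. By (4), this second possibility covers at most $3bG/r$ agents. So the number of timely additions is at least

$$L=b(G-r)-3bG/r=(1-o(1))n .$$

If the excursion has $\rho$ removals, it has $\rho+G+1$ additions. Thus $\rho\ge L-G-1$.

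*Step 5: the probability of success.* Start the excursion with weight $1$. Multiply the weight by $w/7$ at a safe removal and by $0$ at any other removal. Multiply it by $m/(4r)$ at a timely addition and by $\frac12$ at any other addition. By Steps 3 and 4, the weight is a nonnegative supermartingale. On success, it is at least

$$\Big(\frac w7\Big)^{\rho}\Big(\frac m{4r}\Big)^L2^{-(\rho+G+1)}\ge\Big(\frac w{14}\Big)^{L-G-1}\Big(\frac m{4r}\Big)^L2^{-G-1}=m^{(2-o(1))n}.$$

Here we used $w=m^{1-o(1)}$, $r=m^{o(1)}$, and $G=o(n)$. By optional stopping, the probability of success is at most the reciprocal of this quantity. The expected number of excursions, and hence $\mathbb E\tau$, is at least $m^{(2-o(1))n}$.

*Two types.* Let all defective lines be $0$, and let $a=\lfloor n/2\rfloor$. Give a set $A$ of $a$ agents the cooperative line $k-a+\frac12$, and give the others $k-n+\frac12$. This is a tie-free anticoordination population.

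All states at level $a-1$ are $D$-states, and all states at level $a$ other than $A$ are $C$-states. From $A$, the trajectory climbs to $N$. Started at level $a$, the trajectory therefore follows the free walk until it hits $A$. The walk can reach $A$ from every state at these two levels, so none of them is recurrent. Apply (F3) with $p=1/\binom na$. ∎

### Proof of Corollary 1

All three worst-case times are nondecreasing in $m$.

Theorem 1 gives $\ln\tau_{\rm co}=n\ln2+O(m\ln(en/m))$. The error term is always $O(n)$, and it is $o(n)$ when $m=o(n)$.

For $m\le n/32$, Theorem 2 gives

$$m\ln\frac n{16m}\le\ln\tau_{\rm pd}\le m\ln\frac{Kn}m+\ln\ln n .$$

Since $m\ln(en/m)\ge\ln n$, both claims on $\tau_{\rm pd}$ follow in this range. For larger $m$, the same upper bound holds, and we use the lower bound with $\lfloor n/32\rfloor$ types.

Finally, $m\ln n\le m\ln m+n$, so Theorem 3 gives $\ln\tau_{\rm ac}\le(2n+11m)\ln m+O(n)$. Theorem 4 supplies the lower bounds, with its two-type population covering bounded $m$. ∎
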